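# Complexity of rank structured elliptic problems: lower bounds under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $-{\rm div}(a\nabla u)=f$ in the unit cube of fixed dimension $d\ge2$, where $f$ is a fixed smooth function and $a$ is a sum of $R$ products of univariate step functions on a uniform grid with $n$ cells. The problem is described by $dRn$ numbers, and tensor methods aim to solve it at a cost nearly linear in $n$. Assuming the Strong Exponential Time Hypothesis, we prove two worst case lower bounds valid for all algorithms. For $1<\alpha\le d$ and $\eta>0$, there is a constant $R$ such that the energy cannot be computed with error $n^{-\alpha}$ in time $O(n^{\alpha-\eta})$. For coefficients $1+a_1(x_1)\cdots a_d(x_d)$ and any $\eta>0$, there is a constant $\alpha$ such that the error $n^{-\alpha}$ cannot be reached in time $O(n^{d-\eta})$. Both bounds hold for arbitrarily small fixed contrast. They also hold for the finite element solution on the same grid and for the homogenized coefficient. For the finite element problem at high accuracy, the exponent of $n$ therefore jumps from $1$ at rank one to the full grid value $d$ at rank two.

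## 1. Introduction

A material with details of size $\epsilon=1/n$ leads to discrete problems with $n^d$ unknowns. Many lattice structures, including lattices with defects, have a much shorter description:
$$a(x)=\sum_{r=1}^R a^{(r)}_1(x_1)\cdots a^{(r)}_d(x_d). \tag{1.1}$$
Khoromskij and Repin [1] proposed to treat such problems by a preconditioned iteration carried out in a tensor format. Their target is the cost $n(\log n)^{O(1)}$ at the accuracy $O(\epsilon^{1+p})$, $p>0$. This estimate presupposes that the solution has small rank, which, as they note, is not guaranteed for $R>1$. We ask whether the structure (1.1) suffices for such a cost, by this method or by any other.

Fix $d\ge2$ and $q\in(0,1)$. Let $\Omega=(0,1)^d$ and
$$-{\rm div}(a\nabla u)=f:=\prod_{i=1}^d\sin\pi x_i\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0. \tag{1.2}$$
We call (1.1) *admissible* if $|a-1|\le q$ and the factors are constant on the cells of the uniform grid of step $1/n$. Their values are given as binary fractions in $[-1,1]$ with $\lceil\log^2n\rceil$ digits. Logarithms are to base 2. With the Laplacian as preconditioner, the iteration of [1] then has contraction factor at most $q$.

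We ask for a single number $E(a)$, which may be any of the following:

1. the energy $\int_\Omega fu\,dx$;
2. the energy $\int_\Omega fu_n\,dx$ of the Galerkin solution with continuous piecewise $d$-linear elements on the same grid;
3. the homogenized coefficient $\min_\phi\int_\Omega a|e_1+\nabla\phi|^2dx$, where $\phi$ is $\Omega$-periodic.

Time is measured on a random access machine with words of logarithmic length. We use the Strong Exponential Time Hypothesis [2] in the form supplied by the sparsification lemma [3].

**SETH.** *For every $\eta'>0$ there is $c$ such that satisfiability of formulas in conjunctive normal form with $v$ variables and at most $cv$ clauses cannot be decided in time $O(2^{(1-\eta')v})$.*

This hypothesis is standard in complexity theory, but it is unproved. Under it, we show that for $1<\alpha\le d$ the accuracy $n^{-\alpha}$ cannot be reached in time $O(n^{\alpha-\eta})$ once the constant $R$ is large enough (Theorem 5.1). Thus bounded rank alone does not yield the target of [1] for any $p>0$. If $\alpha$ is large enough, the time $O(n^{d-\eta})$ is impossible already for $a=1+a_1(x_1)\cdots a_d(x_d)$ (Theorem 5.2). This is the algebraic form of the model example in [1, Sect. 5], although our factors are not periodic.

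It is useful to compare this with known results. For $R=1$ the finite element system reduces to a Kronecker sum. Exponential sums and one dimensional solves then give any accuracy $n^{-\alpha}$ at the cost $n(\log n)^{O(1)}$ (see [4, 5, 6]). For any fixed $R$, the iteration of [1] on the full grid, with fast sine transforms, costs $n^d(\log n)^{O(1)}$. Hence the exponent in Theorem 5.2 is optimal for the finite element problem.

Rank estimates for other operators are given in [7, 8, 9], and quantized formats for multiscale problems are studied in [10, 11]. A rank estimate, upper or lower, concerns only methods that use the corresponding format. Bounds that count evaluations of the data [12] cannot exceed the input size $dRn$. The closest hardness results we know concern kernel methods and Laplacians of dense geometric graphs [13, 14], where the points lie in a space of growing dimension. Here the dimension, the rank and the contrast are fixed, and the operator is local. We are not aware of an earlier superlinear lower bound in this setting.

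The idea is to let each cell of a lattice represent one assignment of Boolean variables. A cell contains $O(\log n)$ inclusions of geometrically decreasing size. An inclusion is missing when the assignment fails a certain test. In Sect. 2, we isolate a multilinear term of the iteration by polynomial interpolation, a device familiar from counting complexity [15]. Sect. 3 selects the tests so that every cell is either intact or almost empty. That construction is known and is credited there. Sect. 4 contains the main new argument: the multilinear term detects a single intact cell, despite the long range interaction between cells and the additional inclusions forced by (1.1). The complexity estimates follow in Sect. 5.

## 2. The iteration method and its multilinear terms

### 2.1. Extraction of a multilinear term

According to the choice of $E$, let $\Gamma$ be the orthogonal projection in $L^2(\Omega;\mathbb R^d)$ onto the gradients of functions in $H^1_0$, of finite element functions, or of periodic functions. In the first two cases, let $g_0$ be the gradient of the solution for $a=1$. In the third, let $g_0=e_1$. Always $\|g_0\|\le1$.

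For $a=1-\lambda b$ with $|b|\le1$ and $|\lambda|<1$, the iteration reads $y\mapsto g_0+\lambda\Gamma(by)$. It gives the classical weak contrast expansion (see [16])
$$E(1-\lambda b)=E(1)\pm\sum_{m\ge1}\lambda^mT_m(b),\qquad T_m(b)=\big(g_0,\,b(\Gamma b)^{m-1}g_0\big). \tag{2.1}$$
The minus sign occurs in the third case, and $|T_m|\le1$.

Suppose that $b$ depends on signs $s_{i,m}=\pm1$ as follows:
$$b(x)=\sum_{r=1}^{R-1}\prod_{i=1}^d\ \sum_{m=1}^M s_{i,m}\varphi^{(r)}_{i,m}(x_i). \tag{2.2}$$
Here the $\varphi$ are step functions on the grid, and $b$ and its factors are bounded by 1 for all signs. We call the collection $(\varphi^{(r)}_{i,m})_r$ the $m$-th *piece* on axis $i$. Put
$$S=2^{-dM}\sum_s\Big(\prod_{i,m}s_{i,m}\Big)T_M(b). \tag{2.3}$$
The form $T_M(b)$ is homogeneous of degree $M$ in the signs of each axis. Therefore $S$ is the sum of those terms in which *every piece on every axis is used exactly once*.

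Assume that $E$ can be evaluated with error $\delta=n^{-\alpha}$, and set $Q=M+\lceil\log(1/\delta)\rceil$. Interpolate (2.1) at $Q+1$ Chebyshev nodes in $[-q/2,q/2]$. For large $n$, rounding the factors gives admissible coefficients and changes $E$ by less than $\delta$. On this interval, the interpolant differs from the Taylor polynomial of degree $Q$ by at most $CQ\delta$.

By V. Markov's inequality [17], the $M$-th coefficient of a polynomial of degree $Q$ is at most $Q^M/M!$ times its maximum modulus on $[-1,1]$. Hence $2^{dM}(Q+1)$ evaluations determine $S$ with error at most
$$CQ\Big(\frac{2eQ}{qM}\Big)^M\delta. \tag{2.4}$$

### 2.2. The kernel of $\Gamma$

Away from the diagonal, $\Gamma$ has a kernel $k(x,y)$, the mixed gradient of the Green function. In the whole space this kernel is $k_0(x-y)$, where
$$k_0(z)=\frac{|z|^2I-d\,zz^T}{\omega|z|^{d+2}}$$
and $\omega$ is the area of the unit sphere. Let $x^0=(\frac14,\frac12,\dots,\frac12)$. For $x,y$ near $x^0$ with $|x-y|\ge C/n$, we have
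$$|k(x,y)-k_0(x-y)|\le C\big(1+n^{-1}|x-y|^{-d-1}\big),\qquad |g_0(x)-g|\le C\big(|x-x^0|+n^{-1}\big), \tag{2.5}$$
where $g$ is a fixed positive multiple of $e_1$. For the continuous problems, this follows from the smoothness of the regular part of the Green function and the explicit form of $g_0$.

For the Galerkin problem with $a=1$, the solution is $1+O(n^{-2})$ times the interpolant of $f/(d\pi^2)$. This gives the second estimate. For the first, use odd reflection to pass to the torus of period 2. The entries of the discrete kernel are convex combinations of second difference quotients of the nodal Green function, taken at nodes within $O(1/n)$ of $x$ and $y$. These quotients have the symbols
$$\frac{(e^{{\rm i}\vartheta_r}-1)(e^{-{\rm i}\vartheta_s}-1)}{\sum_i(2-2\cos\vartheta_i)\prod_{l\ne i}\frac{2+\cos\vartheta_l}{3}},\qquad \vartheta=\xi/n.$$
They are smooth and periodic in $\vartheta$ away from $2\pi\mathbb Z^d$.

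Take a smooth dyadic partition in $\xi$. On $|\xi|\sim2^j\le n$, the discrete symbol differs from $\xi_r\xi_s/|\xi|^2$ by $O(2^j/n)$, and each derivative gains a factor $2^{-j}$. Summation by parts bounds the kernel of this difference at distance $|z|$ by
$$Cn^{-1}2^{j(d+1)}(1+2^j|z|)^{-d-2}.$$
Each remaining part of either symbol has $2^j\gtrsim n$ and contributes at most $C2^{-j}|z|^{-d-1}$. The sum is $O(n^{-1}|z|^{-d-1})$, which proves (2.5).

## 3. Selection of the defects

This section adapts the distributed PCP construction of Abboud, Rubinstein and Williams [18], which builds on [19, 20]. The use of algebraic geometry codes is due to Rubinstein [21], and the extension to several parties to [22]. We give the argument because we need particular parameters.

Let $\mathcal L$ be a finite set of labels and $\mathcal T\subset\mathcal L^d$. A *table* is an array
$$\sigma_i(j,t)\in\mathcal L,\qquad 1\le i\le d,\quad 0\le j<N,\quad 1\le t\le K.$$
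A *cell* $\mathbf j=(j_1,\dots,j_d)$ *passes test $t$* if $(\sigma_1(j_1,t),\dots,\sigma_d(j_d,t))\in\mathcal T$. It is *intact* if it passes all $K$ tests. For a given integer $J$, we want the property
$$\text{every cell is intact or passes at most }K/(2J)\text{ tests}. \tag{3.1}$$

We use the one point codes of the Garcia–Stichtenoth tower [23, 24]. Let $p$ be a prime, $\Lambda\ge p$ a power of $p$, $L=(p-1)\Lambda$, and $\mathbb F=\mathbb F_{p^2}$. There are subspaces $\mathcal C_r\subset\mathbb F^L$, $0\le r<L$, with the following properties:

- $r+1-\Lambda\le\dim\mathcal C_r\le r+1$;
- a nonzero vector in $\mathcal C_r$ has at most $r$ zero coordinates;
- $\mathcal C_r\cdot\mathcal C_{r'}\subset\mathcal C_{r+r'}$ under coordinatewise multiplication, if $r+r'<L$;
- for fixed $p$, bases can be computed in time polynomial in $L$.

Fix $c$, $J$ and $\gamma>0$. Consider a formula with $v$ variables and at most $cv$ clauses, and let
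$$N=2^{\lceil v/d\rceil},\qquad \tfrac\gamma2\log N\le K\le\gamma\log N. \tag{3.2}$$
Take $m=\lceil cv/(p-1)\rceil$, a power $\Lambda\in(Kp^{-3/2},Kp^{-1/2}]$, and $r=m+\Lambda$. For large $v$, both $r/K$ and $r/L$ are $O(p^{-1/2})$, with constants depending only on $c,d,\gamma$. We can therefore fix $p$ so that, for all large $v$,
$$dr\Big(\frac1K+\frac1L\Big)\le\frac1{2J},\qquad p^{2(dr+1)}\le N^\gamma. \tag{3.3}$$

Split the variables into $d$ groups of size at most $\lceil v/d\rceil$. Enumerate the assignments of each group by $0\le j<N$, with repetitions if necessary. Arrange the clauses in $m$ rows and $p-1$ columns. Select $m$ coordinates on which $\mathcal C_r$ projects onto $\mathbb F^m$, one for each row.

For a column $\nu$, choose $\phi_{i,j,\nu}\in\mathcal C_r$ with the following values at the selected coordinates. The value is 1 if the corresponding clause is present and assignment $j$ of group $i$ satisfies none of its literals. Otherwise it is 0. Then
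$$\Phi_{\mathbf j}=\sum_{\nu=1}^{p-1}\prod_{i=1}^d\phi_{i,j_i,\nu}\in\mathcal C_{dr}$$
counts, at each selected coordinate, the clauses of that row violated by $\mathbf j$. This count is less than $p$. Thus $\mathbf j$ satisfies the formula if and only if $\Phi_{\mathbf j}$ vanishes at all selected coordinates.

For each $\Phi\in\mathcal C_{dr}$ that vanishes at these coordinates, form the table
$$\sigma_i(j,t)=\big(\phi_{i,j,1}(t),\dots,\phi_{i,j,p-1}(t),\Phi(t)\big)\in\mathcal L:=\mathbb F^p,$$
reading $t$ modulo $L$. The condition $\Phi_{\mathbf j}(t)=\Phi(t)$ is a fixed relation between the $d$ labels, and we take it as $\mathcal T$. If $\Phi_{\mathbf j}=\Phi$, the cell is intact. Otherwise it passes at most $dr\lceil K/L\rceil\le K/(2J)$ tests. We arrive at the following statement.

**Lemma 3.1.** *Given $c,d,J,\gamma$, there are $\mathcal L$ and $\mathcal T$ with the following property. For large $v$ and any $K$ as in (3.2), a formula with $v$ variables and at most $cv$ clauses can be converted, in time $N^{1+\gamma}v^{O(1)}$, into at most $N^\gamma$ tables satisfying (3.1). The formula is satisfiable if and only if some table has an intact cell.*

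## 4. Estimates of the multilinear term

We convert a table into a function (2.2) in two ways. Fix a rational $\tau\in(0,1)$ and an integer $P\ge2$, and put
$$\theta=N^{-\tau},\qquad h=\theta^2/N,\qquad \rho\in[\rho_1/50,\rho_1/25],$$
where $\rho_1=\rho_1(d)$ is a small rational number. Throughout this section, *$C$ depends only on $d$*. In particular, it does not depend on $P$ or $\mathcal L$. The number $N$ is large in terms of all fixed parameters, $K$ satisfies (3.2), and we assume that
$$\text{every interval used below has length at least }1/(\theta n). \tag{4.1}$$

### 4.1. A structure of bounded rank

Let $M=K$. On axis $i$, associate with $(j,t)$ the interval
$$x_i=x_i^0+\theta j/N+h\rho^t(1+\rho y),\qquad 0\le y\le1.$$
We call $t$ its *level*. The $t$-th piece is supported on the $N$ intervals of level $t$. A product of $d$ intervals is a box with indices $(\mathbf j,\mathbf t)$. On this box, set $b=\prod_is_{i,t_i}$ if
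$$t_1\equiv\dots\equiv t_d\pmod P\quad\text{and}\quad(\sigma_1(j_1,t_1),\dots,\sigma_d(j_d,t_d))\in\mathcal T. \tag{4.2}$$
Elsewhere set $b=0$. Sorting the boxes by residue and labels gives (2.2) with $R=1+P|\mathcal T|$. Only the diagonal boxes, those with $t_1=\dots=t_d$, represent tests.

Finally, replace each factor by its averages over the grid cells. This preserves (2.2) and the bounds by 1. Averaging is self-adjoint. In an integral, it therefore has the same effect as keeping $b$ unchanged, moving each argument $x$ of the kernels and of $g_0$ to $(\lfloor nx\rfloor+\upsilon)/n$, and averaging over $\upsilon\in[0,1)^d$, independently for each integration variable. Our estimates are uniform in these shifts, so we suppress them.

By Sect. 2.1, $S$ is a sum over *routes* $(\mathbf j_l,\mathbf t_l)_{l=1}^M$. A route is a sequence of boxes satisfying (4.2) in which every level occurs once on each axis. Step $l$ joins the entries $l$ and $l+1$. Define
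$$D_{i,l}=\min(t_{i,l},t_{i,l+1}),\qquad D_l=\min_iD_{i,l},\qquad X=\sum_{i,l}(D_{i,l}-D_l),$$
$$V=\frac12\sum_i\Big(t_{i,1}+t_{i,M}+\sum_l|t_{i,l+1}-t_{i,l}|\Big),\qquad \Delta_l=\sum_i\big(|t_{i,l+1}-t_{i,l}|+D_{i,l}-D_l\big).$$
Then
$$V=\sum_{i}\Big(\sum_{l\le M}t_{i,l}-\sum_{l<M}\min(t_{i,l},t_{i,l+1})\Big),\qquad \sum_l\Delta_l\le2V+X. \tag{4.3}$$
Moreover, $V\ge dK$. Equality holds exactly when the levels on each axis are unimodal, that is, they first increase and then decrease.

Let $x_l$ be a point of the $l$-th box, and put $z_l=(x_l-x_{l+1})/(h\rho^{D_l})$. There are two kinds of steps.

**(a)** If $\mathbf j_l=\mathbf j_{l+1}$, then $z_l$ is a polynomial in $\rho$. It lies within $C|\rho|$ of a real vector of length between $1$ and $2\sqrt d$. Choose $\rho_1$ so small that $k_0$ extends holomorphically to the corresponding complex neighborhoods for $|\rho|\le\rho_1$. There, $k_0$ and its first two derivatives are bounded by $C$.

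**(b)** Otherwise $|z_l|\ge|\mathbf j_l-\mathbf j_{l+1}|/(2\theta)$. Then $k_0$ and its first two derivatives are bounded by $C\theta^{1/2}w(\mathbf j_l-\mathbf j_{l+1})$, where
$$w(\mathbf j)=\theta^{3/2}|\mathbf j|^{-d}\quad(\mathbf j\ne0),\qquad w(0)=1.$$

In particular, consecutive boxes are separated, so the kernel representation of $\Gamma$ applies. All boxes lie within $C\theta$ of $x^0$. By (2.5), (4.1), (4.3) and the homogeneity of $k_0$, a route contributes
$$I=W\rho^{\nu}\int\tilde g_1^T\,\tilde k_1\cdots\tilde k_{M-1}\,\tilde g_M\,dy, \tag{4.4}$$
where
$$\tilde k_l=k_0(z_l)+O(\theta|z_l|^{-d}),\qquad \tilde g_1,\tilde g_M=g+O(\theta),\qquad W=h^d\rho^{dK},\qquad \nu=V+X.$$
Let $I^0$ be the same expression without the remainders.

Call a level $t$ *good* if the route contains a box $(\mathbf j,(t,\dots,t))$. By (4.2), this $\mathbf j$ passes test $t$. Let $G$ be the number of good levels. Each of the other $K-G$ boxes has two levels that differ by at least $P$. Hence $\Delta_l\ge P$ for a step adjacent to such a box. A step is adjacent to two boxes, so
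$$P(K-G)\le2\sum_l\Delta_l\le8(\nu-V/2).$$
Together with (a) and (b), this gives
$$|I|+|I^0|+\theta^{-1}|I-I^0|\le C^KW\rho^{V/2+P(K-G)/16}\prod_lw(\mathbf j_l-\mathbf j_{l+1}). \tag{4.5}$$
For a route inside one cell, the estimate of $I^0/W$ also holds for complex $|\rho|\le\rho_1$, with $|\rho|$ on the right.

For an intact cell $\mathbf j$, let $F_{\mathbf j}(\rho)$ be the sum of $I^0/W$ over the routes inside it. This function is holomorphic and divisible by $\rho^{dK}$. We compute its leading coefficient.

If $\nu=dK$, the levels are unimodal and the sequences $(D_{i,l})_l$ coincide on all axes. For a unimodal permutation, this sequence is the permutation with $K$ deleted. Thus two axes can differ only by an exchange of $K$ and $K-1$, which (4.2) excludes. There remain the $2^{K-1}$ diagonal unimodal routes. For them $z_l=\pm\mathbf 1$ at $\rho=0$, where $\mathbf 1=(1,\dots,1)^T$. Hence
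$$\big(\rho^{-dK}F_{\mathbf j}\big)(0)=2^{K-1}g^Tk_0(\mathbf 1)^{K-1}g. \tag{4.6}$$
The matrix $k_0(\mathbf 1)$ is a nonzero multiple of $H=\mathbf 1\mathbf 1^T-I$, which is symmetric and invertible. *For this structure we take $K$ odd.* Then (4.6) is at least $C^{-K}$.

### 4.2. A structure of rank two

Now $b$ must be a single product, so it cannot express (4.2) directly. We express each test through the interaction of two nearby inclusions.

Choose rational numbers $\zeta_i(\sigma)\in[1,2]$, for $2\le i\le d$ and $\sigma\in\mathcal L$, such that the sums $\mu=\sum_{i\ge2}\zeta_i(\sigma_i)^2$ are distinct for distinct $(\sigma_2,\dots,\sigma_d)$. The functions
$$(\zeta^2+\mu)^{-d/2},\qquad(\zeta^2+\mu)^{-d/2-1}$$
are linearly independent on $[1,2]$, as their singularities at $\zeta^2=-\mu$ show. Therefore, for each $\sigma_1$, there is a signed measure $m_{1,\sigma_1}$ on finitely many rational points of $[1,2]$ such that, for all $\sigma_2,\dots,\sigma_d$,
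$$\int(\zeta^2+\mu)^{-d/2}dm_{1,\sigma_1}=1_{\mathcal T}(\sigma_1,\dots,\sigma_d),\qquad\int(\zeta^2+\mu)^{-d/2-1}dm_{1,\sigma_1}=0.$$
For $i\ge2$, let $m_{i,\sigma}$ be the unit mass at $\zeta_i(\sigma)$. Summing over all $2^d$ choices of signs, we get
$$\sum_{\pm}\int k_0(\pm\zeta_1,\dots,\pm\zeta_d)\prod_idm_{i,\sigma_i}=1_{\mathcal T}(\sigma_1,\dots,\sigma_d)\,B,\qquad B=\frac{2^d}{\omega}\,{\rm diag}(1-d,1,\dots,1). \tag{4.7}$$
Indeed, the off-diagonal entries cancel. The last $d-1$ diagonal entries follow from the two moment conditions, and the first from ${\rm tr}\,k_0=0$.

Let $A\ge1$ bound the total variations of these measures. Take $P$ so large that $A\rho_1^{P/16}\le1$, and put
$$t^*=t+P\big(1+(t\bmod P)\big).$$
The map $t\mapsto t^*$ is injective, since $t^*\equiv t\pmod P$.

Each level now has two pieces on each axis, so $M=2K$. At position $j$, the first piece represents the unit mass at 0, and the second represents $m_{i,\sigma_i(j,t)}$. An atom of weight $\psi$ at $\zeta$ is represented by $\psi/A$ times the indicator of the interval
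$$x_i=x_i^0+\theta j/N+h\big(\rho^t+\rho^{t^*}(\zeta+\rho^Py)\big),\qquad0\le y\le1.$$
After averaging over the grid, this defines (2.2) with $R=2$ and with factors bounded by 1.

In a route $(\mathbf j_l,\mathbf t_l)_{l=1}^{2K}$, every level now occurs twice on each axis. Call step $l$ *short on axis $i$* if $t_{i,l}=t_{i,l+1}=t$, and in this case redefine $D_{i,l}=t^*$. Two adjacent steps cannot both be short on one axis. Define $D_l,X,V,\Delta_l,z_l$ by the same formulas as before. Let $U$ be the sum of $t^*-t$ over the pairs $(i,t)$ for which the two occurrences of $t$ on axis $i$ are not consecutive.

Statements (a), (b) and (4.3) remain true. Collecting the powers of $\rho$ gives (4.4) with
$$W=h^dA^{-2dK}\rho^{\,2dKP+d\sum_t(t^*-t)},\qquad\nu=V+U+X.$$
The integral now includes the measures and the sum over the order of the two pieces of each level on each axis.

Call $t$ *matched* if two consecutive entries both have the levels $(t,\dots,t)$. We claim that
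$$P\cdot\#\{\text{unmatched levels}\}\le U+2\sum_l\Delta_l\le8(\nu-V/2). \tag{4.8}$$
If the occurrences of $t$ on axis 1 are not consecutive, then $t$ contributes at least $P$ to $U$. Otherwise they form a step $l$. Let $l'$ be an adjacent step. Each step is used in this way at most twice, so it suffices to show that $\Delta_l+\Delta_{l'}<P$ forces $t$ to be matched.

Let $t'$ be the level on axis $i$ of the entry common to these two steps. If $l$ were not short on axis $i$, we would have
$$D_{i,l}\le t'\le D_{i,l'}+|t_{i,l'+1}-t_{i,l'}|.$$
Since $D_{1,l}=t^*$ and $D_{1,l'}\le t$, this would give
$$P\le D_{1,l}-D_{1,l'}\le\Delta_l+\Delta_{l'},$$
a contradiction. Thus $l$ is short on axis $i$, and $l'$ is not. Consequently $|t^*-t'^*|\le\Delta_l$ and $|t-t'|\le\Delta_{l'}$. The multiples $t^*-t$ and $t'^*-t'$ of $P$ then differ by less than $P$, so $t\equiv t'\pmod P$. Since $|t-t'|<P$, we get $t=t'$. This proves (4.8).

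Now call $t$ *good* if it is matched, its two entries lie in one cell, and that cell passes test $t$. We prove (4.5) for this definition of $G$. The point is to keep $C$ independent of $A$.

Consider a level matched inside one cell $\mathbf j$. Its variables enter three factors of (4.4): the inner kernel and the two adjacent factors. Split off the remainders in these factors. In the inner kernel, write
$$k_0(z_l)=k_0(\pm\zeta_1,\dots,\pm\zeta_d)+O(\rho^P).$$
In an adjacent kernel, replace the endpoint belonging to this level by $x^0+\theta\mathbf j/N+h\rho^t\mathbf 1$, and add the difference. The normalized argument changes by $O(\rho^P)$. By (a) and (b), the difference gains a factor $C\rho^P$. If both endpoints are replaced, the mixed difference gains $C\rho^{2P}$.

A remainder involves at most two such levels. It supplies $\rho^P$ for each of them, and leaves a further factor $\theta\rho^{-2P}\le\min(1,2^K\theta)$.

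Expand the product over all levels matched inside one cell. There are at most $C^K$ terms, and the levels contribute as follows.

- Suppose that a level is matched inside one cell and has no difference or remainder attached. Then its variables occur only in the inner kernel. By (4.7), integration gives $B$ if the level is good and zero otherwise.
- If a difference or remainder is attached to it, the level contributes at most $CA\rho^P\le C\rho^{P/16}$.
- A level matched across two cells contributes at most $CA\theta^{1/2}\le C\rho^{P/16}$, by (b).
- An unmatched level contributes at most $CA\rho^{P/8}\le C\rho^{P/16}$, by (4.8).

Every term of $I-I^0$ contains a remainder. This proves (4.5). By (a), the estimate of $I^0/W$ inside one cell again holds for complex $\rho$.

Define $F_{\mathbf j}$ as before. If $\nu=dK$, then $U=0$, so the odd steps are short on every axis. Since $X=0$ and $t\mapsto t^*$ is injective, all levels are matched. Since $V=dK$, their order is unimodal. For an intact cell, (4.7) gives
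$$\big(\rho^{-dK}F_{\mathbf j}\big)(0)=2^{K-1}g^T\big(Bk_0(\mathbf 1)\big)^{K-1}Bg. \tag{4.9}$$
Up to a factor of modulus at least $C^{-K}$, this is the integer
$$\beta_K=e_1^T(B'H)^{K-1}B'e_1,\qquad B'={\rm diag}(1-d,1,\dots,1).$$
The invertible matrices $B'$ and $H$ preserve the plane spanned by $e_1$ and $\mathbf 1$. Thus $\beta_K$ satisfies a second order linear recurrence that can also be run backwards. Since $\beta_1\ne0$, no two consecutive terms vanish. *For this structure we take $K$ with $\beta_K\ne0$.* Then (4.9) has modulus at least $C^{-K}$.

### 4.3. Summation over the routes

The rest of the argument is common to both structures. Assume (3.1), and let
$$J\ge(d+1)/\tau,\qquad\rho_1^{PK/32}\le N^{-d-1}. \tag{4.10}$$
By (3.2), the second condition holds for a sufficiently large constant $P$.

We need two elementary bounds. First, the sum of $|\rho|^{V/2}$ over all sequences of levels is at most
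$$\Big(\sum_{m\in\mathbb Z}\rho_1^{|m|/4}\Big)^{dM}\le C^K.$$
Second, the sum of $w$ over the nonzero differences of cells is at most $C\theta^{3/2}\log N\le\theta$. Consider the sequences of cells with one prescribed entry and at least $m$ changes of cell. The sum of $\prod_lw$ over them is therefore at most $2^M\theta^m$.

Let $Z$ be the number of intact cells. Apply (4.5) to four classes of routes.

1. Routes inside one intact cell contribute $W\sum_{\mathbf j\text{ intact}}F_{\mathbf j}(\rho)$, with error at most $C^KWZ\theta$.
2. Routes that visit an intact cell and another cell contribute at most $C^KWZ\theta$.
3. Routes that visit no intact cell and have $G\le K/2$ contribute at most $C^KWN^d\rho^{PK/32}$.
4. Routes that visit no intact cell and have $G>K/2$ visit more than $J$ cells, by (3.1). They contribute at most $C^KWN^d\theta^J$.

In view of (4.10),
$$\Big|\frac SW-\sum_{\mathbf j\text{ intact}}F_{\mathbf j}(\rho)\Big|\le C^K\theta\,(Z+1). \tag{4.11}$$

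It remains to exclude cancellation in the sum. For $Z\ge1$, put
$$\Psi(\rho)=Z^{-1}\rho^{-dK}\sum_{\mathbf j\text{ intact}}F_{\mathbf j}(\rho).$$
The complex form of (4.5) and the maximum principle give $|\Psi|\le C_1^K$ for $|\rho|\le\rho_1$. The values (4.6) and (4.9) do not depend on $\mathbf j$, so $|\Psi(0)|\ge C_1^{-K}$. Here $C_1=C_1(d)$.

Consider the nodes
$$\rho=\frac{\rho_1}{50}\Big(1+\frac l\ell\Big),\qquad l=0,\dots,\ell. \tag{4.12}$$
At these nodes, $\Psi$ differs from its Taylor polynomial of degree $\ell$ by at most $C_1^K25^{-\ell}$. The moduli of the Lagrange basis polynomials at 0 have sum at most
$$\sum_l\frac{(2\ell)^\ell}{l!(\ell-l)!}=\frac{(4\ell)^\ell}{\ell!}\le11^\ell.$$
Hence, at some node,
$$|\Psi(\rho)|\ge11^{-\ell}C_1^{-K}-25^{-\ell}C_1^K.$$
Take $\ell=C_2K$ with a sufficiently large integer $C_2=C_2(d)$. At that node, the sum in (4.11) has modulus at least $C^{-K}Z$. We have proved the following result.

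**Theorem 4.1.** *There is $C_0=C_0(d)$ with the following property. Consider either structure, with $K$ and $P$ chosen as specified for it. Assume (3.1), (3.2), (4.1), (4.10) and $C_0^K\le N^{\tau/4}$, and let $N$ be large. If no cell is intact, then $|S|\le WN^{-3\tau/4}$ at every node (4.12). If some cell is intact, then $|S|\ge\frac12WN^{-\tau/4}$ at some node.*

## 5. Complexity estimates

By Lemma 3.1 and Theorem 4.1, satisfiability can be decided as follows. For each table and each node, compute $S$ with error at most $WN^{-\tau}$. Answer "satisfiable" if some computed value exceeds $WN^{-\tau/2}$ in modulus. We now estimate the cost of this procedure.

### 5.1. Coefficients of bounded rank

Let $1<\alpha\le d$. It suffices to consider $0<\eta<\alpha-1$. Choose the constants in the following order.

First, put $\eta'=\eta/(2\alpha)$, take the corresponding $c$ from SETH, and fix $\tau$ so small that
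$$2\tau+d(1+4\tau)(1-\eta/\alpha)<d(1-\eta'). \tag{5.1}$$
Put $J=\lceil(d+1)/\tau\rceil$.

Next, take $\gamma\le\tau$ so small that (3.2) implies
$$\max\Big\{C_0^K,\ \Big(\frac{50}{\rho_1}\Big)^{dK},\ 2^{2dK},\ \Big(\frac{4e(5d+2)}{q\gamma}\Big)^K\Big\}\le N^{\tau/4}. \tag{5.2}$$
This is possible because $\gamma\log(1/\gamma)\to0$ and $C_0$ does not depend on the labels.

Finally, Lemma 3.1 supplies $\mathcal L$ and $\mathcal T$, and (4.10) determines $P$. The rank $R=1+P|\mathcal T|$ is a constant.

Given a formula, use the structure of Sect. 4.1 with
$$n=\big\lceil N^{(1+4\tau)d/\alpha}\big\rceil\ge N^{1+4\tau}.$$
The shortest interval has length $h\rho^{K+1}$, so (4.1) holds by (5.2). For $\delta=n^{-\alpha}$ we have $Q\le(5d+2)\log N$. Hence the error (2.4) is at most $N^{\tau-d(1+4\tau)}$. On the other hand, $W\ge N^{-d-2d\tau-\tau/4}$. Since $d\ge2$, the error is less than $WN^{-\tau}$, as required.

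The number of evaluations of $E$ is at most
$$N^\gamma(\ell+1)\,2^{dM}(Q+1)\le N^{2\tau}.$$
Each input can be prepared in time $n(\log n)^{O(1)}$. If an evaluation takes time $O(n^{\alpha-\eta})$, then by (5.1) the total time is
$$O\big(N^{2\tau}n^{\alpha-\eta}\big)=O\big(2^{(1-\eta')v}\big).$$
This contradicts the choice of $c$ and yields the first main result.

**Theorem 5.1.** *Assume SETH. Let $d\ge2$, $q\in(0,1)$, $1<\alpha\le d$ and $\eta>0$. There is a constant $R$ such that, for each of the three quantities $E$, no algorithm computes $E(a)$ with error at most $n^{-\alpha}$ for all admissible coefficients (1.1) in time $O(n^{\alpha-\eta})$.*

### 5.2. Coefficients of rank two

Choose $\eta',c,\tau,J,\gamma,\mathcal L,\mathcal T$ as above, with $d$ in place of $\alpha$. Use the structure of Sect. 4.2. The labels determine $A$, and we then take $P$ to satisfy both $A\rho_1^{P/16}\le1$ and (4.10).

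Put $n=\lceil N^{1+4\tau}\rceil$. Every interval has length at least $h\rho^{K+P^2+P}$, so (4.1) holds for large $N$. Since $A$ and $P$ are constants and $K\le\gamma\log N$, there is a constant $\alpha_0$ with $W\ge N^{-\alpha_0}$.

For $\delta=n^{-\alpha}$ and large $N$, the error (2.4) is at most $N^{-\alpha+C'\log(2+\alpha)}$, where $C'$ does not depend on $\alpha$. This is less than $WN^{-\tau}$ if the constant $\alpha$ is large enough. The number of evaluations is still at most $N^{2\tau}$. Evaluations in time $O(n^{d-\eta})$ would again contradict SETH, which gives the second main result.

**Theorem 5.2.** *Assume SETH. Let $d\ge2$, $q\in(0,1)$ and $\eta>0$. There is a constant $\alpha$ such that, for each of the three quantities $E$, no algorithm computes $E(a)$ with error at most $n^{-\alpha}$ for all admissible coefficients*
$$a(x)=1+a_1(x_1)\cdots a_d(x_d)$$
*in time $O(n^{d-\eta})$.*

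**Remark 5.3.** If SETH is assumed for randomized algorithms, both theorems hold for randomized algorithms with success probability $2/3$. It suffices to replace each evaluation by the median of $O(\log N)$ runs. The strict inequality (5.1) absorbs the extra factor.

**Remark 5.4.** Since $\|f\|_{L^2}\le\frac12$, an approximation of $u$ or $u_n$ with $L^2$ error $\delta$ determines the energy with error $\delta/2$. The bounds therefore apply to every solver whose output can be integrated against the rank one function $f$ in time nearly linear in $n$ and the size of the output. This includes finite element functions in the canonical, Tucker and tensor train formats.

## 6. Conclusions

Under SETH, a bounded separation rank and a rapidly contracting iteration do not suffice to solve an elliptic problem with accuracy $O(\epsilon^{1+p})$ at a cost nearly linear in $1/\epsilon$. At sufficiently high polynomial accuracy, a single product term added to a constant coefficient makes the finite element problem, in the worst case, almost as expensive as a computation on the full grid. This is so even when only the energy is required.

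The rank in Theorem 5.1 and the accuracy exponent in Theorem 5.2 depend on $\eta$ through the constant in SETH and are not explicit. Neither theorem gives a superlinear bound for errors of order $1/n$ or larger. The hard structures contain many independently placed defects, so the results do not restrict methods for periodic or smoothly modulated coefficients. They show that a nearly linear cost estimate at these accuracies, valid for every fixed rank, must use some such property of the one dimensional factors.
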